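# Splitting Stability and the 4/3 Law for Multiparameter Reference Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior that maximizes the information in $n$ observations also gives the minimax predictor under log loss. Abbott and Machta conjectured that, in any dimension, it generically has $K\asymp V^{4/3}$ atoms, where $V$ is the Fisher volume of the model. The one-dimensional Gaussian case was proved recently. We study a Gaussian mean in an arbitrary convex body of any dimension. By summing the splitting matrices of the atoms, we prove that $K\ge cV^{4/3}$ always holds. The reverse inequality is false: in dimension at least two, $K$ has no polynomial bound for a Baire-generic body. A two-sided law does hold for the spacing of the support. For every polytope, the mean distance from a parameter to the support has order exactly $n^{-2/3}$.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from $N(\theta,I_d)$, where $\theta$ lies in a convex body $\Theta\subset\mathbb R^d$. The finite-sample *reference prior* $\rho_n$ maximizes the mutual information between $\theta$ and the data (Bernardo, 1979). Its Bayes mixture minimizes the worst-case expected regret under log loss (Haussler, 1997). This prior is often discrete, and Mattingly et al. (2018) interpret its support as the model that $n$ observations can justify. How large is that model?

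Write $K_n(\Theta)$ for the size of the support, possibly infinite, and $V_n=n^{d/2}\operatorname{vol}\Theta$. Abbott and Machta (2019) predicted
$$K_n\asymp V_n^{4/3}. \tag{1}$$
They derived (1) heuristically for an interval, deduced it for cubes, and conjectured in their Section 4 that it is generic in every dimension.

We decide both directions of this conjecture for the Gaussian model, reading "generic" in the sense of Baire category. We also study the *resolution*
$$\Delta_n(\Theta)=\frac1{\operatorname{vol}\Theta}\int_\Theta \operatorname{dist}(\theta,\operatorname{supp}\rho_n)\,d\theta .$$
An evenly spread set of $V_n^{4/3}$ points has resolution of order $n^{-2/3}$. Our results are:

- For every convex body, $K_n\ge cV_n^{4/3}$ and $\Delta_n\le Cn^{-2/3}$.
- For every polytope, $\Delta_n\asymp n^{-2/3}$.
- For a generic convex body in dimension $d\ge2$, $K_n>e^n$ for infinitely many $n$.

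Our starting point is the splitting matrix, which Liu, Wu and Wang (2019) introduced to decide when a neuron should be replaced by two nearby copies. We apply it to atoms of a prior. No atom of an optimal prior can gain from splitting, while the total gain from splitting all atoms is a Fisher information. A localized form of this observation forces the support to be dense.

**Related Works.** For the interval $[-A,A]$ with unit noise, Smith (1971) proved that the support is finite. Dytso et al. (2020) bounded its size between orders $A$ and $A^2$. The lower bound was raised to $A\sqrt{\log A}$ by Wang et al. (2025) and to $A^{4/3}$ by Firdaus et al. (2026). Fan et al. (2026) obtained the exact asymptotics and the limiting density of atoms, using the optimality conditions through a localized Fourier identity. See also arXiv:2612.10235.

These results pass to boxes by taking products. For Euclidean balls, symmetry makes the support a union of spheres (Shamai and Bar-David, 1995; Dytso et al., 2020). For general bodies, the only bound we know is the entropy bound $K_n\ge cV_n$.

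A second-order splitting test also appears in deterministic annealing (Rose, 1998). Our proofs borrow de Bruijn's identity (Stam, 1959), weighted energy estimates in the style of Agmon (1982), and the sign-constrained test functions used for covering radii of designs (Yudin, 1995).

**Background: Optimality Conditions.** Put $L=\sqrt n$ and $B=L\Theta$. By sufficiency we observe $Y=x+Z$, where $x=L\theta\in B$ and $Z$ has the standard Gaussian density $\varphi$. For a prior $\rho$ on a compact set $B$, the mutual information is $I(\rho)=h(\varphi*\rho)-h(\varphi)$, where $h$ is differential entropy. Define
$$\nu=e^{h(\varphi*\rho)}\rho,\qquad P=\varphi*\nu,\qquad q=\log P,\qquad g=\varphi*q .$$
Then $g(x)=I(\rho)-\mathrm{KL}(N(x,I_d)\,\|\,\varphi*\rho)$ and $\int g\,d\rho=0$.

The functional $I$ is weakly continuous and strictly concave, so it has a unique maximizer. Its derivative from $\rho$ towards $\delta_x$ is $-g(x)$. Hence $\rho$ is the reference prior of $B$ if and only if
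$$g\ge0\ \text{ on }B,\qquad g=0\ \text{ on }\operatorname{supp}\rho. \tag{2}$$
We write $\mathbb B(x,r)$ for a closed ball.

## 2 Counting Atoms Using Splitting Stability

Section 2.1 considers one atom. Section 2.2 sums over all atoms in a region and obtains the lower bound. Section 2.3 shows that the resulting resolution is exact for polytopes, and Section 2.4 refutes the generic upper bound on the count. Proofs are in Appendix A.

### 2.1 Splitting a Single Atom

Replace an atom $x$ of mass $m$ by two atoms of mass $m/2$ at $x\pm\epsilon v$. The expansion of Liu et al. (2019), applied to the loss $-I$, shows that $I$ changes by
$$-\tfrac12 m\epsilon^2\,v^\top\nabla^2g(x)\,v+O(\epsilon^3).$$

**Definition 2.1.** The *splitting matrix* at $x$ is $S(x)=\nabla^2g(x)$. A prior on $B$ is *splitting stable* if $\nabla g=0$ and $S\succeq0$ at every support point in the interior of $B$. It is *$\kappa$-balanced* if $g\ge-\kappa$ on $B$ and $g\le\kappa$ on its support.

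By (2), the reference prior is splitting stable and $0$-balanced. Balance only asks that the regret be level to within a constant. It excludes, for example, the prior on the two endpoints of a long interval, which is vacuously splitting stable.

### 2.2 Splitting All Atoms in a Region

The second-order effects of splitting different atoms add, with no cross terms. For a smooth weight $w\ge0$, integration by parts evaluates their weighted sum:
$$\int\big(w\operatorname{tr}S+\nabla w\cdot\nabla g\big)\,d\nu=-\int\nabla q\cdot\big(\varphi*(w\nabla\nu)\big)\,dy. \tag{3}$$
Here $\nabla\nu$ is the distributional gradient. For $w\equiv1$, the right side is $-\int|\nabla P|^2/P$, which is de Bruijn's identity. Stable interior atoms contribute nonnegatively to the left side. With a suitable Gaussian weight, this leaves almost no Fisher information away from the boundary.

**Theorem 2.2.** *Let $\rho$ be a splitting stable, $\kappa$-balanced prior on a compact set $B\subset\mathbb R^d$. For $x\in B$ and $t=\operatorname{dist}(x,\partial B)$,*
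$$|\nabla P(x)|\le Ce^{-ct^{2/3}},\qquad \operatorname{dist}(x,\operatorname{supp}\rho)\le C(1+t)^{-1/3},$$
*where $c,C>0$ depend only on $d$ and $\kappa$.*

**Corollary 2.3.** *For every convex body $\Theta$ there are $c,C>0$ such that, for all $n$,*
$$K_n\ge cV_n^{4/3},\qquad I(\rho_n)\le\tfrac34\log K_n+C,\qquad \Delta_n\le Cn^{-2/3}.$$

**Remark.** Theorem 2.2 does not require global optimality. It applies to every balanced prior at which gradient steps and splitting steps both stop.

### 2.3 Locality and the Exact Resolution

The estimate behind Theorem 2.2 also applies to the difference of two reference priors. Near a flat or spherical piece of boundary, the rest of the body has almost no influence.

**Theorem 2.4.** *Let $B'\subset B$ be convex bodies, and let $g',g$ correspond to their reference priors. Let $b\in\partial B$ and $t\ge1$. Suppose that, inside $\mathbb B(b,10t)$, both bodies coincide with a set $H$ that is a half-space or a ball of radius at least $10t$. Then*
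$$|\partial^\alpha(g-g')|\le Ce^{-ct^{2/3}},\qquad|\alpha|\le2,$$
*at all points within distance $1$ of $B\cap\mathbb B(b,t)$. The constants depend only on $d$.*

This lets us compare a polytope with a cube placed against one of its facets.

**Theorem 2.5.** *Let $\Theta$ be a polytope, or any convex body that coincides with a half-space near some boundary point. There are $c,C>0$ such that $cn^{-2/3}\le\Delta_n\le Cn^{-2/3}$ for all large $n$.*

The lower bound in Theorem 2.5 is the only place where we use the one-dimensional theory. We need the following consequence of the counting law and limiting density of Fan et al. (2026).

**Fact 2.6.** *There is an absolute constant $C_*$ with the following property. For each fixed $\epsilon\in(0,1)$ and all large $A$, the reference prior of $[0,2A]$ has at most $C_*(\epsilon A)^{4/3}$ atoms in $[0,\epsilon A]$.*

### 2.4 Failure of the Upper Bound for Generic Bodies

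A boundary atom can split along the boundary, and its stability depends on how the boundary curves relative to the level set $\{g=0\}$. If the two surfaces coincide on a patch, the atom is neutral to splitting. Arbitrarily small deformations of the patch then create new atoms. Theorem 2.4 shows that this situation can be reached from any convex body without losing convexity.

**Theorem 2.7.** *Let $d\ge2$ and let $(M_n)$ be any real sequence. The convex bodies $\Theta$ with $K_n(\Theta)>M_n$ for infinitely many $n$ form a dense $G_\delta$ set in the Hausdorff metric.*

Taking $M_n=e^n$ refutes (1) for a generic body.

## 3 Examples

**Boxes.** The reference prior is a product, so the one-dimensional law gives $K_n\asymp V_n^{4/3}$. The exponent in Corollary 2.3 is therefore optimal in every dimension.

**Constrained Linear Regression.** Consider regression with unit Gaussian noise, Gram matrix $nG$ for a fixed $G\succ0$, and coefficients in a convex body $\mathcal C$. This is our model with $\Theta=G^{1/2}\mathcal C$. The prior of the minimax predictor has at least $cn^{2d/3}$ support points, whereas the entropy bound gives $cn^{d/2}$. Under $\ell_1$, $\ell_\infty$ or full-dimensional simplex constraints, its resolution has order exactly $n^{-2/3}$, whatever the correlations in $G$.

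## 4 Conclusion

For a Gaussian mean in any dimension, splitting stability yields the lower half of the 4/3 law. The upper half fails for generic convex bodies, but holds for polytopes when size is measured by resolution. We have not proved an upper bound on $K_n$ itself for a fixed polytope other than a box. We have also not treated non-Gaussian models.

## A Proofs

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d$ and $\kappa$. Gaussian convolutions are identified with their entire extensions.

### A.1 Three Lemmas

**Lemma A.1 (Basic bounds).** *Let $\rho$ be $\kappa$-balanced on $B$, and put $D(y)=\operatorname{dist}(y,B)$.*

*a) Every unit ball has $\nu$-mass at most $C$, and $\nu(\mathbb B(x,C))\ge c$ for $x\in B$.*

*b) $|P(y+i\eta)|\le Ce^{|\eta|^2/2}$ and $|\nabla P(y+i\eta)|\le Ce^{|\eta|^2}$. If $B$ is convex, the first bound gains a factor $e^{-D(y)^2/2}$.*

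*c) $P\ge ce^{-(D+C)^2/2}$, $|q|\le C(1+D^2)$, $|\nabla q|\le C(1+D)$, and $|\partial^\alpha g|\le C_\alpha(1+D^2)$.*

*Proof.* For a support point $x$ we have $P(x+z)\ge c\,\nu(\mathbb B(x,2))e^{-(|z|+2)^2/2}$. Thus $\kappa\ge g(x)\ge\log\nu(\mathbb B(x,2))-C$, which gives the upper bound in (a). For $x\in B$, Jensen's inequality gives $(\varphi*\varphi*\nu)(x)\ge e^{g(x)}\ge e^{-\kappa}$. By the upper bound, the mass outside $\mathbb B(x,C)$ contributes at most $e^{-\kappa}/2$ when $C$ is large. This proves (a).

Part (b) follows by summing over unit balls. In the convex case, use $|y-x|^2\ge D(y)^2+|x-y_B|^2$ for $x\in B$, where $y_B$ is the projection of $y$ onto $B$.

The lower bound on $P$ follows from (a), and it gives the bounds on $q$ and $g$. Finally, $\nabla q(y)$ is the posterior mean of $x-y$. Hence
$$|\nabla q(y)|^2\le4\log\mathbb E\big[e^{|x-y|^2/4}\mid y\big]\le4\log\big(C/P(y)\big).\qquad\square$$

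**Lemma A.2 (Weighted decay).** *Let $D$ be the distance to a closed convex set containing $0$, possibly $\mathbb R^d$. Let $t\ge1$, let $\sigma$ be a compactly supported real scalar or vector distribution, and put $u=\varphi*\sigma$. Suppose a function $Q$ and a constant $C_0$ satisfy:*

*(i) $|u(y+i\eta)|\le C_0e^{-D(y)^2/3+|\eta|^2}$ and $|Q(y)|\le C_0(1+|y|^2)$ everywhere;*

*(ii) $Q=ru$ on $\mathbb B(0,t)$, where $C_0^{-1}\le re^{-D^2/2}\le C_0$;*

*(iii) $\int Q\cdot\varphi*(w\sigma)\le C_0t^{C_0}e^{-at^2/2}$ for $w(x)=e^{-a|x|^2/2}$ and all $a\in[t^{-2},1]$.*

*Then $\int_{|y|\le t^{2/3}}|u|^2e^{D^2/2}\le Ce^{-ct^{2/3}}$, with constants depending only on $d$ and $C_0$.*

*Proof.* Let $\delta<1/4$ be a small constant, fixed at the end. We may assume that $t$ is large in terms of $\delta$, since otherwise (i) suffices. The constants below do not depend on $\delta$. Put
$$\Omega=t^{1/3},\quad\epsilon=\delta t^{-4/3},\quad W=e^{D^2/2-\epsilon|y|^2/2},\quad G=\{|y|\le t,\ D(y)\le\Omega\},\quad\beta=e^{-\delta\Omega^2/4}.$$
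Let $\|\cdot\|$ be the norm of $L^2(W)$, and $\|\cdot\|_G$ its restriction to $G$. Put $N=\|u\|$. By (i), $N^2\le\|u\|_G^2+\beta$. It suffices to prove $N^2\le C\beta$, so we may assume $N\ge e^{-\Omega^2}$.

*Step 1: complex shifts.* The gradient of $\log W$ is $1$-Lipschitz. Therefore $W$ is within constant factors of
$$\widetilde W(y)=\int W(p)\exp\big(\nabla\log W(p)\cdot(y-p)-|y-p|^2\big)\,dp,$$
which is a positive mixture of Gaussians $e^{-|y-p'|^2}$. Define
$$J(\eta)=e^{|\eta|^2}\int|u(y+i\eta)|^2\,\widetilde W(y)\,dy .$$
For a single Gaussian, this expression equals $\int|v(y+i\eta)|^2dy$ with $v(z)=u(z)e^{-(z-p')\cdot(z-p')/2}$. By Plancherel's theorem it is a constant times $\int|\hat v(\xi)|^2e^{-2\eta\cdot\xi}d\xi$, which is log-convex in $\eta$. Mixtures preserve log-convexity, so $J$ is log-convex.

We have $J(0)\asymp N^2\ge e^{-2\Omega^2}$, and (i) gives $J(\eta)\le e^{\Omega^2+3|\eta|^2}$. Use convexity along rays for $|\eta|\le\Omega$, and this upper bound for $|\eta|>\Omega$. The result is
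$$\|u(\cdot+i\eta)\|\le CNe^{C(\Omega|\eta|+|\eta|^2)}.$$
On $G$ we have $|\nabla\log W|\le\Omega+1$, so real shifts cost a factor of the same form. Hence
$$\|u(\cdot+\zeta)\|_G\le CNe^{C(\Omega|\zeta|+|\zeta|^2)}\qquad(\zeta\in\mathbb C^d). \tag{4}$$

Given $\lambda>0$, put $\lambda'=\lambda+1/\Omega$. Cauchy's formula on the polydisc of radius $\lambda'$, together with (4), gives
$$\|\partial^\alpha u\|_G/\alpha!\le C(\lambda')^{-|\alpha|}Ne^{C(\Omega\lambda+\lambda^2)}.$$
Since $\sum_{\alpha\ne0}(\lambda/\lambda')^{|\alpha|}=(1+\Omega\lambda)^d-1$, Taylor's series yields
$$\Big\|\sup_{|\zeta|\le\lambda}|u(\cdot+\zeta)-u|\Big\|_G\le C\,\Omega\lambda\,e^{C(\Omega\lambda+\lambda^2)}N. \tag{5}$$

*Step 2: moving the weight through the convolution.* Take $a=\epsilon/(1-\epsilon)$. Completing the square gives
$$\varphi*(w\sigma)(y)=(1-\epsilon)^{d/2}e^{-\epsilon|y|^2/2}\,\tilde u(y),\qquad\tilde u(y)=\mathbb E\,u(y-\epsilon y+i\sqrt\epsilon Z).$$
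Apply (5) with $\lambda=\epsilon t+\sqrt\epsilon|Z|$, for which $\Omega\lambda=\delta+\sqrt\delta|Z|/\Omega$. Averaging over $Z$ gives $\|\tilde u-u\|_G\le C\delta N$.

By (i), the complement of $G$ contributes at most $\beta$ in absolute value to the integral in (iii). The right side of (iii) is also at most $\beta$. On $G$, (ii) gives
$$Q\cdot\tilde u\,e^{-\epsilon|y|^2/2}\ge\big(C_0^{-1}|u|^2-C_0|u||\tilde u-u|\big)W .$$
Therefore $N^2\le C\delta N^2+C\beta$. Choose $\delta$ with $C\delta\le1/2$. $\square$

**Lemma A.3 (A flat mixture has no holes).** *Let $\rho$ be $\kappa$-balanced and let $a\in[a_0,1/a_0]$. If $R\ge C$ and $|P-a|\le e^{-R^2}$ on $\mathbb B(x,R)$, then $\operatorname{dist}(x,\operatorname{supp}\rho)\le C/R$. Here $C$ may also depend on $a_0>0$.*

*Proof.* Take $x=0$. Fix a nonzero real Schwartz function $\psi$ whose Fourier transform is supported in $\mathbb B(0,1/2)$. Fix $M$ so large that $F(z)=(M^2-z\cdot z)\psi(z)^2$ has positive integral over $\mathbb R^d$. Then $|F(y+i\eta)|\le Ce^{|\eta|}$. With $s=R/4$, put
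$$f(z)=F(sz)e^{-z\cdot z/4},\qquad k(y)=\mathbb Ef(y+iZ).$$
We have $|k(y)|\le Ce^{2s^2-|y|^2/4}$, and taking Fourier transforms shows $\varphi*k=f$. Thus
$$\Big|\int f\,d\nu-a\int f\,dy\Big|=\Big|\int k\,(P-a)\,dy\Big|\le Ce^{2s^2-R^2/5}\le Ce^{-cR^2}.$$
For large $R$ we have $\int f\,dy\ge cs^{-d}$, so $\int f\,d\nu>0$. Since $f\le0$ outside $\mathbb B(0,M/s)$, this ball meets the support. $\square$

### A.2 Proofs of the Lower Bound

**Proof of Theorem 2.2.** For bounded $t$, both claims follow from Lemma A.1. Otherwise translate $x$ to $0$ and apply Lemma A.2 with
$$D\equiv0,\qquad\sigma=\nabla\nu,\qquad u=\nabla P,\qquad Q=\nabla q,\qquad r=1/P .$$
Conditions (i) and (ii) follow from Lemma A.1.

For (iii), use (3). By splitting stability, its left integrand is nonnegative at support points $x'$ with $|x'|<t$. At the other support points it is at least $-C(1+|x'|)w(x')$. Summing over the shells $jt\le|x'|<(j+1)t$, $j\ge1$, gives
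$$\int\nabla q\cdot\varphi*(w\nabla\nu)\le Ct^{d+1}e^{-at^2/2}.$$

Hence $\int_{|y|\le1}|\nabla P|^2\le Ce^{-ct^{2/3}}$. Since $\nabla^2P$ is bounded, the pointwise bound follows with a smaller $c$.

Apply that bound at every point of $\mathbb B(0,t/2)$. It gives $|P-P(0)|\le e^{-R^2}$ on $\mathbb B(0,R)$, for $R=c't^{1/3}$ with $c'$ small. Since $c\le P(0)\le C$, Lemma A.3 gives the second claim. $\square$

**Proof of Corollary 2.3.** Here constants may depend on $\Theta$. The body $L\Theta$ contains a ball of radius $cL$ at distance at least $cL$ from its boundary. By Theorem 2.2, this ball is covered by balls of radius $CL^{-1/3}$ centered at support points. Comparing volumes gives $K_n\ge cL^{4d/3}$.

By Lemma A.1(a), $e^{h(\varphi*\rho)}=\nu(B)\asymp L^d$. Thus $I(\rho_n)=\log V_n+O(1)$, which gives the second claim. Finally,
$$\Delta_n\le CL^{-4/3}\int_\Theta\operatorname{dist}(\theta,\partial\Theta)^{-1/3}d\theta,$$
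and this integral is finite for a convex body. $\square$

### A.3 Proof of Locality

We first show that the boundary itself carries mass.

**Lemma A.4.** *There are $R,c>0$, depending only on $d$, with the following property. Let $B$ be a convex body with its reference prior, and let $b\in\partial B$. Suppose that inside $\mathbb B(b,R^2)$ the body coincides with a half-space or a ball of radius at least $R^2$. Then $\nu(\partial B\cap\mathbb B(b,R))\ge c$, and $|\nabla g|\ge c$ at some support point in $\partial B\cap\mathbb B(b,R)$.*

*Proof.* Let $e$ be the inward unit normal at $b$. Fix a smooth $\chi\ge0$ supported in the unit ball with $\chi(0)>0$, and put $v(y)=\chi((y-b)/R)$. Then
$$\int v\,\partial_eg\,d\nu=-\int P\,\partial_ev\,dy+\iint\big(v(x)-v(y)\big)\partial_eq(y)\varphi(y-x)\,d\nu(x)\,dy. \tag{6}$$

Theorem 2.2 inside $B$, and Lemma A.1 outside it, give
$$|\nabla q(y)|\int|y-x|\varphi(y-x)\,d\nu(x)\le C\exp\big(-c\operatorname{dist}(y,\partial B)^{2/3}\big).$$
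Since $|v(x)-v(y)|\le C|x-y|/R$, the region $|y-b|\le2R$ contributes $O(R^{d-2})$ to the double integral. The remaining region contributes $O(e^{-cR^2})$.

Now let $R\to\infty$. By Theorem 2.2, $P(b+Rz)-P(b+Re)\to0$ when $z\cdot e>0$. By Lemma A.1, $P(b+Rz)\to0$ when $z\cdot e<0$. Both limits are bounded and uniform over the admissible bodies. So the right side of (6) equals
$$R^{d-1}\Big(P(b+Re)\int_{e^\perp}\chi+o(1)\Big).$$
Since $P(b+Re)\ge c$, we may fix $R$ so that this is at least a positive constant.

On the left side of (6), $\nabla g$ vanishes at interior support points. Both $|\nabla g|$ on $B$ and $\nu(\mathbb B(b,R))$ are bounded above, so both claims follow. $\square$

**Proof of Theorem 2.4.** We may assume that $t$ is large. Take any point of $B\cap\mathbb B(b,t)$ as the origin, and let $D=\operatorname{dist}(\cdot,B)$. We apply Lemma A.2 with
$$\sigma=\nu-\nu',\qquad u=P-P',\qquad Q=q-q' ,$$
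where primes refer to $B'$. Condition (i) follows from Lemma A.1, because $0\in B'\subset B$.

For (ii), we show that $P(y)$ and $P'(y)$ are both within constant factors of $e^{-D(y)^2/2}$ when $|y|\le t$. Lemma A.1 gives the upper bounds, and the lower bounds when $y\in B$. Otherwise, the projection $y_B$ lies within $2t$ of $b$ and is also the projection onto $H$. By Lemma A.4, each of $\nu,\nu'$ gives mass at least $c$ to $\partial H\cap\mathbb B(y_B,R)$. Every point of that set has squared distance at most $D(y)^2+2R^2$ from $y$. This gives the lower bounds. The mean value theorem for the logarithm now gives (ii).

For (iii), the two bodies agree on $\mathbb B(0,t)$. There, (2) gives
$$(g-g')\,d(\nu-\nu')=-g'\,d\nu-g\,d\nu'\le0 .$$
Outside that ball, $|g-g'|\le C(1+|x|^2)$. Hence
$$\int Q\,\varphi*(w\sigma)=\int(g-g')w\,d\sigma\le Ct^{d+2}e^{-at^2/2}.$$

Finally, let $|x|\le1$ and split the convolution $g-g'=\varphi*Q$ at $|y|=t^{2/3}$. Using (ii), $D(y)\le|y|$ and Cauchy–Schwarz,
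$$|\partial^\alpha(g-g')(x)|\le C\Big(\int_{|y|\le t^{2/3}}u^2e^{D^2/2}\Big)^{1/2}\Big(\int|\partial^\alpha\varphi(x-y)|^2e^{|y|^2/2}dy\Big)^{1/2}+Ce^{-ct^{4/3}}.$$
The second integral is bounded, and Lemma A.2 bounds the first. $\square$

### A.4 Proof of the Exact Resolution

The next two lemmas concern the reference prior of $[0,2A]$. We write $\gamma$ for its function $g$.

**Lemma A.5.** *If $R\ge C$, $[x-R,x+R]\subset[0,2A]$, and $\gamma\le e^{-R^2}$ on that interval, then $|P(x)-1|\le e^{-cR^2}$.*

*Proof.* Translate $x$ to $0$ and put $f(z)=(P(z)-1)e^{-z^2/4}$. Then $|f(y+i\eta)|\le Ce^{-y^2/4+3\eta^2/4}$, so shifting the contour gives $|\hat f(\xi)|\le Ce^{-\xi^2/3}$. With $s=R/4$, put
$$k(y)=\mathbb E\big[f(y+iZ)\mathbf 1_{|Z|\le s}\big],\qquad\text{so that}\qquad|k(y)|\le Ce^{s^2-y^2/4}.$$
The Fourier transform of $\varphi*k$ is $\hat f(\xi)\,\mathbb P(|Z-\xi|\le s)$. Therefore
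$$|f-\varphi*k|(y)\le C\min\big(e^{-cs^2},\,e^{s^2-y^2/6}\big).$$
Since $|q(y)|$ and $|\gamma(y)|$ are at most $C(1+y^2)$, and $\gamma\ge0$ on $[-R,R]$,
$$\int qf\le\int|\gamma k|+Cs^3e^{-cs^2}\le Ce^{s^2-R^2/5}+Cs^3e^{-cs^2}\le e^{-c'R^2}.$$
Because $P\le C$, we have $q\,(P-1)\ge c(P-1)^2$. The derivative of $P$ is bounded, so the pointwise bound follows. $\square$

**Lemma A.6.** *There are absolute constants $c,C$ with the following property. Fix $\epsilon\in(0,1/4)$, let $A$ be large, and put $T=\epsilon A$. There is a set $U\subset[T,2T]$ of measure at least $T/5$ such that $\gamma\ge e^{-CT^{2/3}}$ within distance $cT^{-1/3}$ of $U$.*

*Proof.* Put $R=T^{1/3}$, and take $\lfloor T/R\rfloor$ disjoint intervals of length $R$ in $[T,2T]$. By Fact 2.6, at least half of them contain at most $CR^2$ atoms. Let $J$ be one of these. It contains a point $s_0$ at distance at least $c/R$ from the support.

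For a large absolute constant $C_1$, there is $s_1$ with
$$|s_1-s_0|\le C_1R,\qquad\gamma(s_1)\ge e^{-C_1^2R^2}.$$
Indeed, otherwise Lemma A.5 would give $|P-1|\le e^{-cC_1^2R^2}$ within $C_1R/2$ of $s_0$. Lemma A.3 would then put an atom within $C/(C_1R)$ of $s_0$, a contradiction.

On the complex disc of radius $10C_1R$ about $s_1$, we have $|\gamma|\le e^{CR^2}$. By Jensen's formula, the zeros $\zeta_1,\dots,\zeta_m$ in the disc of half that radius number at most $CR^2$. Divide by their Blaschke product and apply Harnack's inequality to the zero-free quotient. This gives
$$\log|\gamma(s)|\ge-\sum_j\log^+\frac R{|s-\zeta_j|}-CR^2\qquad(|s-s_1|\le3C_1R). \tag{7}$$

The mean of the sum over $J$ is at most $Cm$. By Markov's inequality, the sum is at most $CR^2$ on three quarters of $J$. For small $c$, the points within $2c/R$ of a zero occupy at most one quarter of $J$. Let $U_J$ be the remaining set, which has measure at least $R/2$.

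Moving a point of $U_J$ by at most $c/R$ raises the sum in (7) by at most $m\log2$. Hence $\gamma\ge e^{-CR^2}$ within $c/R$ of $U_J$. Take $U=\bigcup_JU_J$. $\square$

**Proof of Theorem 2.5.** The upper bound is in Corollary 2.3. For the lower bound, choose coordinates in which $\Theta$ coincides with $\{x_1\ge0\}$ near $0$. For a small constant $c_1=c_1(\Theta)$ and $A=c_1L$, the cube
$$B'=[0,2A]\times[-A,A]^{d-1}$$
lies in $B=L\Theta$, and the two bodies agree in $\mathbb B(0,A)$.

For a product prior, $g$ is the sum of the one-dimensional functions. By (2), the product of the one-dimensional reference priors is therefore optimal for $B'$, and $g'(x)\ge\gamma(x_1)$ on $B'$. Theorem 2.4 gives
$$g(x)\ge\gamma(x_1)-Ce^{-c_2A^{2/3}}\qquad\text{on }B\cap\mathbb B(0,A/10).$$

Fix $\epsilon<1/100$ so small that the constant $C$ of Lemma A.6 satisfies $C\epsilon^{2/3}<c_2/2$. For large $n$, it follows that $g>0$ within distance $c(\epsilon A)^{-1/3}$ of
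$$\{x:\ |x|\le A/20,\ x_1\in U\}.$$
By (2), the support avoids this neighborhood. The displayed set occupies a fraction of $B$ that is bounded below independently of $n$. The mean distance to the support in $B$ is thus at least $c(\Theta)L^{-1/3}$. Dividing by $L$ proves the claim. $\square$

### A.5 Proof of the Generic Failure

Write $K(B)$ for the support size of the reference prior of $B$.

**Lemma A.7.** *If convex bodies $B_j$ converge to $B$ in the Hausdorff metric, their reference priors converge weakly, $g_j\to g$ in $C^2$ on compact sets, and $\liminf K(B_j)\ge K(B)$.*

*Proof.* Projecting the reference prior of $B$ onto $B_j$ gives priors that converge to it. By continuity of $I$, every weak limit of the reference priors of $B_j$ is optimal for $B$. Uniqueness gives convergence. Dominated convergence, with Lemma A.1, gives $g_j\to g$. Finally, every open set that meets the limiting support has positive mass for all large $j$. $\square$

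**Proof of Theorem 2.7.** Call a convex body *critical* if its boundary contains a nonempty, relatively open, smooth patch with positive principal curvatures, on which $g=0$ and $\nabla g\ne0$. We use one consequence of (2) repeatedly: enlarging a body within $\{g\ge0\}$ does not change its reference prior.

*Step 1: constructing critical bodies.* Every convex body can be approximated by a body $\Theta$ that is the Minkowski sum of a polytope and a ball of radius $r>0$. Then $B=L\Theta$ contains the ball $B'$ of radius $rL$ centered at a vertex of the scaled polytope. Choose $b\in\partial B'$ in a direction interior to the normal cone at that vertex. The two bodies agree in $\mathbb B(b,c(\Theta)L)$.

By uniqueness, the function $g'$ of the ball is radial. By Lemma A.4, it vanishes on $\partial B'$, with outward derivative at most $-c$. Its derivatives up to third order are bounded near $b$. By Theorem 2.4, $g-g'$ is $O(e^{-c(\Theta)L^{2/3}})$ in $C^2$ near $b$.

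The implicit function theorem now applies in a neighborhood of $b$ of fixed size. There, $\{g=0\}$ is the outward normal graph over the sphere of a smooth function $f$, with $\|f\|_{C^2}=O(e^{-c(\Theta)L^{2/3}})$. The function $g$ is positive on the inner side of this graph and negative on the outer side. Since $g\ge0$ on $B$, we have $f\ge0$.

Push $\partial B$ outward by $\chi f$, where $0\le\chi\le1$ is a cutoff at this fixed scale that equals $1$ near $b$. For large $L$, the principal curvatures of the patch remain at least $1/(2rL)$, so the new body is convex. It contains $B$ and lies in $\{g\ge0\}$, so it has the same reference prior. It is critical, and it is within Hausdorff distance $1$ of $B$.

*Step 2: adding an atom.* Let $B$ be critical with patch $O$, and suppose $K(B)<\infty$. We show that there are critical bodies arbitrarily close to $B$ with strictly larger support.

Since $d\ge2$, we can choose disjoint closed caps $O_1,O_2\subset O$ such that $O_1$ misses the support. Push the boundary outward by $\tau\chi_1$, where $\chi_1\ge0$ is a nonzero smooth bump supported in $O_1$. For small $\tau>0$, the resulting body $B_\tau$ is convex.

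The old function $g$ is negative somewhere on $B_\tau$, so the old prior is not optimal there. The new prior therefore has a support point in $B_\tau\setminus B$, and this set stays a fixed distance from the old support. By Lemma A.7, the new prior also has a support point near each old atom. Hence $K(B_\tau)\ge K(B)+1$ for small $\tau$.

By Lemma A.7 again, the zero set of $g_\tau$ near $O_2$ is the normal graph of a smooth $f_\tau\ge0$, with $f_\tau\to0$ in $C^2$. Push the boundary outward by $\chi_2f_\tau$, where $0\le\chi_2\le1$ is smooth, supported in $O_2$, and equal to $1$ on a smaller cap. For small $\tau$, this preserves convexity and the reference prior of $B_\tau$, and it makes the body critical.

*Step 3: Baire's theorem.* For each $m$, let
$$\mathcal U_m=\bigcup_{n\ge m}\{\Theta:K(\sqrt n\,\Theta)>M_n\}.$$
This set is open by Lemma A.7.

To see that it is dense, take $\Theta$ as in Step 1 and $n\ge m$ large. Step 1, followed by finitely many applications of Step 2, gives a convex body within distance $2$ of $\sqrt n\,\Theta$ whose support has more than $M_n$ points. After rescaling, this body belongs to $\mathcal U_m$ and is within $2/\sqrt n$ of $\Theta$.

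Convex bodies form an open subset of the complete metric space of nonempty compact convex sets. By Baire's theorem, $\bigcap_m\mathcal U_m$ is a dense $G_\delta$ set. $\square$
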